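# Batch multisearch: Optimal convergence exponents for a fixed number of batches in convex blackbox multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies blackbox optimization with $n$ variables and $m\ge2$ objectives when $N$ evaluations must be grouped into $r$ parallel batches. For fixed $n$, $m$ and $r$, it determines how fast the list of non dominated evaluated points can approach the entire Pareto front in the worst case. For continuous convex objectives with values in $[0,1]$, on an unknown convex body of prescribed minimal volume in the unit cube, the optimal error is $N^{-\alpha}$ up to a logarithmic factor, where

$$\alpha=\min\left\{\frac{1+q+\dots+q^{r-1}}{n},\ \frac1k\right\},\qquad k=\min\{m-1,n\},\qquad q=\frac{2n-2k}{2n-k}.$$

The upper bound holds uniformly along the front and is attained by a deterministic method that only uses function values. The lower bound holds for the hypervolume, even for randomized methods with derivatives. Hence, for $m\le n$, exactly $1+\lceil \ln 2/\ln(1/q)\rceil$ batches are needed to match the exponent of the best sequential method, whatever the accuracy.

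The optimal exponent is also found for smooth strongly convex problems with an interior Pareto set, and for nonconvex Lipschitz problems with a linear error bound and a Pareto set of dimension at most $k$.

**Key words.** Multiobjective optimization, blackbox optimization, parallel evaluations, hypervolume, worst-case complexity.

## 1 Introduction

The problem of interest is

$$MOP:\quad \min_{x\in\Omega} f(x)=(f_1(x),\dots,f_m(x)),$$

with $m\ge2$ and $\Omega\subset\mathbb R^n$. The only access to $f$ and $\Omega$ is a blackbox, which receives $x$ and either returns $f(x)$ or reports that $x$ is infeasible. When its budget is spent, the solver hands over the non dominated points that it has evaluated. This list should be close to the whole Pareto front.

Direct search methods pursue this goal in two ways. BiMADS [4] applies the MADS algorithm [3] to a series of scalarized problems, whereas DMS [10] and DMulti-MADS [7] improve a list of points. Bigeon, Le Digabel and Salomon [7] motivate the second approach by the difficulty of dividing a budget among scalarized problems. Their method always polls a point with the largest frame, so that the whole list is refined scale after scale. They measure its progress by the hypervolume, and they name parallelism as a possible extension.

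All points with the largest frame could be polled at the same time. When evaluations are costly and processors are plentiful, the running time is the number of successive batches. How many batches does a Pareto front really need, and how should the budget be divided along the front?

The available analyses do not answer these questions. The results of [7, 10] concern the stationarity of limit points. The complexity bounds of [9, 18, 20] count the iterations or evaluations needed to make a stationarity measure small. Parallel blackbox methods are in practical use [11, 19], but no sharp trade-off between batches, blackbox evaluations and distance to the front appears to be known. For general Lipschitz objectives, a worst-case optimal method reduces to a covering of $\Omega$ [26], so adaptivity only pays under additional structure. Limited adaptivity is better understood for one objective: see [17] for univariate search, [12, 23] for high-dimensional convex problems, and [15, 24] for bandits.

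This work answers both questions for three classes of problems, defined in Section 2. Let $k=\min\{m-1,n\}$. For fixed $n$, $m$ and $r$, the smallest worst-case error achievable with $N$ evaluations in $r$ batches is $N^{-\alpha_r}$ up to a logarithmic factor, where

$$\alpha_r=\min\left\{\frac{p_r}{D},\frac1k\right\},\qquad p_r=1+q+\dots+q^{r-1},\tag{1}$$

and $D$ and $q$ are given in Table 1.

| Class | $D$ | $q$ |
|---|---|---|
| $\mathcal C$: convex, possibly nonsmooth, unknown convex feasible set | $n$ | $\frac{2n-2k}{2n-k}$ |
| $\mathcal S$: smooth, strongly convex, interior Pareto set | $\frac{n+k}2$ | $\frac{n-k}{n}$ |
| $\mathcal E$: Lipschitz, error bound, Pareto set of dimension at most $k$ | $n$ | $\frac{n-k}{n}$ |

Table 1: Parameters of the optimal exponent.

The exponent $1/k$ is the limit for any list of $N$ points (see [21] for two objectives). Suppose that $m\le n$. In the two convex classes, this limit is reached after finitely many batches. For fixed $m$ and large $n$, their number is about $2n\ln2/(m-1)$ in $\mathcal C$ and about half as much in $\mathcal S$. In the nonconvex class $\mathcal E$, no fixed number of batches reaches it.

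The method for the convex classes gives an explicit division of the budget: batch $j+1$ serves at most of order $N^{1-q^j}$ pieces of the front, with of order $N^{q^j}$ evaluations each. Only evaluations are counted, and all constants depend on $n$, $m$ and $r$.

Several ingredients come from earlier work. Locating sublevel sets by sampling is the principle of [6, 8]. The pieces of the front are Macbeath regions [5, 14], whose number follows Dudley's exponent [2, 13]. The upper bound for $\mathcal E$ is a standard batched elimination, as in [15]. Hiding information behind a maximum of shifted convex functions is a classical device [23].

The document proceeds as follows. Section 2 defines the model. Section 3 collects the geometric tools. Section 4 describes the algorithm and Section 5 analyzes it. Section 6 proves the matching lower bounds, and Section 7 concludes.

## 2 Pareto dominance, batches and problem classes

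Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. The Euclidean norm is $|\cdot|$, and $B(x,\rho)$ is a closed Euclidean ball. A point $x\in\Omega$ *dominates* $x'\in\Omega$ if $f(x)\le f(x')$ and $f(x)\ne f(x')$. The *Pareto set* $\mathcal X_P$ consists of the feasible points that no feasible point dominates.

**Definition 2.1.** An *$(r,N)$-method* evaluates $r$ successive batches of points, with at most $N$ points in total. Each batch is a measurable function of the answers to the previous batches and, for a randomized method, of a random seed. The set of points in the first $j$ batches is denoted by $V^j$. The method returns the list $L$ of feasible points of $V^r$ that no other feasible point of $V^r$ dominates.

As in [7], only evaluated points enter the list. Its quality is measured by two usual indicators [27].

**Definition 2.2.** Let $f$ take its values in $[0,1]^m$. The *additive error* of $L$ is

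$$I(L)=\sup_{x\in\Omega}\ \min_{x'\in L}\ \max_i\ \big(f_i(x')-f_i(x)\big).$$

For $X\subseteq\Omega$, let $HV(X)$ be the volume of $(f(X)+\mathbb R^m_+)\cap[0,2]^m$. The *hypervolume gap* of $L$ is $\operatorname{gap}(L)=HV(\Omega)-HV(L)$.

If $I(L)=\varepsilon$, then $f(L)+\mathbb R^m_+$ contains the translate of $f(\Omega)+\mathbb R_+^m$ by $\varepsilon\mathbf 1$. Therefore

$$\operatorname{gap}(L)\le 2^m-(2-\varepsilon)^m\le m2^{m-1}I(L).\tag{2}$$

It is thus enough to prove upper bounds for $I$ and lower bounds for the gap.

**Definition 2.3.** Fix $\nu\in(0,1]$, $\kappa>1$ and $G\ge1$. In each of the following classes, every $f_i$ maps $\Omega$ into $[0,1]$.

- *Class $\mathcal C$.* The set $\Omega\subseteq[0,1]^n$ is compact and convex, with volume at least $\nu$. Each $f_i$ is convex and continuous on $\Omega$.
- *Class $\mathcal S$.* Here $\Omega=[0,1]^n$ and $\mathcal X_P\subseteq[1/4,3/4]^n$. The $f_i$ are of class $C^2$ and, for some $\mu>0$, all eigenvalues of their Hessians lie in $[\mu,\kappa\mu]$.
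- *Class $\mathcal E$.* Here $\Omega=[0,1]^n$ and each $f_i$ is $G$-Lipschitz for $\|\cdot\|_\infty$. For every $\delta\in(0,1]$, at most $G\delta^{-k}$ cubes of side $\delta$ suffice to cover $\mathcal X_P$. For every $x\in\Omega$, some $x'\in\Omega$ satisfies $f(x')\le f(x)-G^{-1}\operatorname{dist}_\infty(x,\mathcal X_P)\mathbf 1$.

The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $n,m,r,\nu,\kappa,G$. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$. The budget $N$ is assumed to exceed a threshold that depends on the same quantities. With $p_0=0$, one has $p_{j+1}=p_j+q^j=1+qp_j$.

## 3 Poll sets and cells

This section constructs finite sets which detect all large convex sets, and regions on which a convex function is almost affine. Three classical facts about a convex body $K\subset\mathbb R^l$ are used [25].

1. John's theorem: after an affine change of variables, $B(0,1)\subseteq K\subseteq B(0,l)$.
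2. The Rogers–Shephard inequality: $\operatorname{vol}(K-K)\le4^l\operatorname{vol}K$.
3. If $K=-K$, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge c_l>0$, where $K^\circ=\{y:y^\top x\le1\ \forall x\in K\}$.

**Definition 3.1.** A *frame* is a convex body $F\subset\mathbb R^n$. A *$v$-net* of $F$ is a finite subset of $F$ that meets every compact convex $K\subseteq F$ with $\operatorname{vol}K\ge v\operatorname{vol}F$.

**Lemma 3.1.** *For $0<v\le1/2$, every frame has a $v$-net with $\lesssim v^{-1}\ln(1/v)$ points.*

*Proof.* Consider a probability measure and a family of measurable sets of finite VC-dimension. The $\varepsilon$-net theorem [16, 22] gives $O(v^{-1}\ln(1/v))$ points that meet all members of measure at least $v$, with a constant depending only on the VC-dimension. Apply it to ellipsoids and to the uniform measure on $F$, with $n^{-n}v$ in place of $v$. By John's theorem, every convex body $K$ contains an ellipsoid of volume at least $n^{-n}\operatorname{vol}K$. □

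**Lemma 3.2.** *Let $P$ be a $v$-net of $F$, and let $K\subseteq F$ be compact and convex with $\operatorname{vol}K\ge(4n)^nv\operatorname{vol}F$. Let $W=\operatorname{conv}(K\cap P)$. Then $\operatorname{vol}K\le(2n)^n\operatorname{vol}W$, and $K\subseteq b+2n(W-W)$ for every $b\in W$.*

*Proof.* The statement is affine invariant, so assume $B(0,1)\subseteq K\subseteq B(0,n)$. For a unit vector $y$, the ball $B(3y/4,1/4)$ lies in $K$ and has volume at least $v\operatorname{vol}F$. It contains a point $x\in P$, and $y^\top x\ge1/2$. Hence $W\supseteq B(0,1/2)$ and $K\subseteq2nW$. Finally, $K-b\subseteq K-K\subseteq2n(W-W)$. □

The next lemma is a functional form of the cap covering theorems of [2, 5]. The use of polarity in this context goes back at least to [1]. Throughout, $T=[-1,1]^k$.

**Lemma 3.3.** *Let $\Gamma:\mathbb R^k\to\mathbb R$ be such that $\Gamma(t)-|t|^2$ is convex and $r$-Lipschitz. For $0<h\le1$, set*

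$$M(t)=\{\tau:\ \Gamma(t+\tau)+\Gamma(t-\tau)-2\Gamma(t)\le h^2\}.$$

*For $0<\sigma\le1/8$, there are $\lesssim(\sigma h)^{-k}$ points of $T$, called centers, such that every $t\in T$ satisfies*

$$t+\sigma M(t)\subseteq c+33\sigma M(c)$$

*for some center $c$.*

*Proof.* Each $M(t)$ is a symmetric convex body contained in $B(0,h)$. Given $t$, choose $\lambda_0\in\partial\Gamma(t)$ and put $\psi(\tau)=\Gamma(t+\tau)-\Gamma(t)-\lambda_0^\top\tau\ge0$. The second difference that defines $M(t)$ equals $\psi(\tau)+\psi(-\tau)$, so $\psi\le h^2$ on $M(t)$.

*Step 1: neighbouring regions are comparable.* Let $t'\in t+M(t)/2$ and $\tau\in M(t)$. Both points $t'\pm\tau/2$ lie in $t+M(t)$, so the second difference at $t'$ with step $\tau/2$ is at most $2h^2$. By convexity, it is at most $h^2$ with step $\tau/4$. Thus $M(t)\subseteq4M(t')$. If $t'\in t+M(t)/8$, this gives $t\in t'+M(t')/2$, and the roles can be exchanged:

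$$t'\in t+M(t)/8\quad\Longrightarrow\quad M(t)\subseteq4M(t')\ \text{ and }\ M(t')\subseteq4M(t).\tag{3}$$

*Step 2: an integral bound.* Define

$$\Lambda(t)=\{\lambda:\ \Gamma(t+\tau)\ge\Gamma(t)+\lambda^\top\tau-h^2\ \ \forall\tau\},\qquad K=\{\tau:\psi(\tau)\le h^2\}.$$

The set $K$ is a convex body with $0$ in its interior, and $(K\cap-K)/2\subseteq M(t)$.

For $y\in K^\circ$, one has $\psi(\tau)\ge h^2(y^\top\tau-1)$ for all $\tau$. Indeed, on $K$ the right-hand side is nonpositive. Outside $K$, write $\tau=\theta\tau'$ with $\tau'\in\partial K$ and $\theta>1$; then $\psi(\tau)\ge\theta h^2\ge h^2y^\top\tau$. Hence $\lambda_0+h^2K^\circ\subseteq\Lambda(t)$.

Moreover, $(K\cap-K)^\circ=\operatorname{conv}(K^\circ\cup-K^\circ)\subseteq K^\circ-K^\circ$. Facts 2 and 3 then give

$$\operatorname{vol}\Lambda(t)\gtrsim h^{2k}/\operatorname{vol}M(t).$$

Now let $t\in2T$ and $\lambda\in\Lambda(t)$. Taking $|\tau|=1$ in the definition of $\Lambda(t)$ shows that $|\lambda|\lesssim1$. Put $z=t+\lambda$. The same definition shows that $t$ minimizes the $1$-strongly convex function $\Gamma(\cdot)+\frac12|\cdot-z|^2$ up to $h^2$. So $t$ lies within $\sqrt2h$ of its minimizer, which depends only on $z$.

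The change of variables $(t,\lambda)\mapsto(t,z)$ preserves volume, and $|z|\lesssim1$. Therefore $\int_{2T}\operatorname{vol}\Lambda(t)\,dt\lesssim h^k$, and

$$\int_{2T}\frac{dt}{\operatorname{vol}M(t)}\lesssim h^{-k}.\tag{4}$$

*Step 3: packing.* For $c\in T$, the set $c+\sigma M(c)$ lies in $2T$. By (3), it contributes at least $(\sigma/4)^k$ to the integral (4). Any disjoint family of such sets therefore has $\lesssim(\sigma h)^{-k}$ members. Take the centers of a maximal one.

For $t\in T$, the set $t+\sigma M(t)$ meets some $c+\sigma M(c)$. Applying (3) twice, through a common point, gives $M(t)\subseteq16M(c)$. Hence

$$t+\sigma M(t)\subseteq c+\sigma M(c)+2\sigma M(t)\subseteq c+33\sigma M(c).\qquad\square$$

## 4 The batch multisearch algorithm

This section presents the method for the classes $\mathcal C$ and $\mathcal S$. An overview comes first, followed by the updates of the cells and of the frames.

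It is assumed that $m\le n$, so that $k=m-1$ and $0<q<1$, and that $q^{r-2}\ge1/2$. The other cases are treated in the proof of Theorem 5.1. For both classes,

$$1-q=\frac{k}{2D-k},\qquad kp_j-D=(D-k)(1-2q^{j-1})\quad(j\ge1).\tag{5}$$

### 4.1 The algorithm

The front is parameterized by $t\in\mathbb R^{m-1}$. With the convention $t_m=0$, define

$$\varphi(t,x)=\max_{1\le i\le m}\big(f_i(x)-t_i\big),\qquad g(t)=\min_{x\in\Omega}\varphi(t,x),$$

$$S(t,z)=\{x\in\Omega:\ \varphi(t,x)\le g(t)+z\}.$$

The function $\varphi$ is jointly convex. After batch $j$, the method knows the model

$$g^j(t)=\min\left\{\max_i(y_i-t_i):\ y\in\operatorname{conv}f(V^j\cap\Omega)\right\}.$$

Write a minimizer $y$ as a convex combination of evaluated objective vectors. Let $x^j(t)\in\Omega$ be the same combination of the corresponding points. By convexity,

$$g(t)\le\varphi(t,x^j(t))\le g^j(t)\le\varphi(t,x)\qquad\text{for all }x\in V^j\cap\Omega.\tag{6}$$

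The functions $\varphi(\cdot,x)$, $g$ and $g^j$ are convex and $1$-Lipschitz for $\|\cdot\|_\infty$.

The parameters are

$$h_j=N^{-(1-q^j)/k}=N^{-p_j/(2D-k)},\qquad v_j=N^{-q^j}\ln N,\qquad\sigma_j=66^{-j},$$

$$\varepsilon=\max\left\{C_1(\ln N)^{r/D}N^{-p_r/D},\ N^{-1/k}\right\},$$

where the constant $C_1$ is fixed in the proof of Theorem 5.1.

Where DMulti-MADS attaches a frame to each point of its list, this method attaches a frame $F\subset\mathbb R^n$ to each *cell* $Q\subseteq\mathbb R^k$. The frame is meant to contain the *target sets* $S(t,\varepsilon)$ for all $t\in Q$.

> **Algorithm 1** Batch multisearch
>
> **Input:** $r$ and $N$. Set $\mathcal F^0=\{(\mathbb R^k,[0,1]^n)\}$.
>
> **for** $j=1,\dots,r$ **do**
>
> 1. **Poll step:** For each $(Q,F)\in\mathcal F^{j-1}$, add to the batch a $v_{j-1}$-net of $F$ given by Lemma 3.1.
> 2. **Search step** (only if $j=r\ge2$): Add the points $x^{r-1}(t)$, for $t$ in a regular grid of $T$ with spacing at most $N^{-1/k}$ and $\lesssim N$ points.
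> 3. **Evaluation:** Evaluate the whole batch.
> 4. **Update** (only if $j<r$): Build $\mathcal F^j$ as in Sections 4.2 and 4.3.
>
> **end for**
>
> **Return** the non dominated feasible evaluated points.

### 4.2 Updating the cells

After batch $j<r$, apply Lemma 3.3 with

$$\Gamma(t)=|t|^2+g^1(t)+\dots+g^j(t),\qquad h=h_j,\qquad\sigma=\sigma_j.$$

Denote its regions by $M_j(t)$. Each center $c$ gives a cell and a doubled cell,

$$Q=c+33\sigma_jM_j(c),\qquad Q^*=c+66\sigma_jM_j(c)=c+\sigma_{j-1}M_j(c).$$

There are $\lesssim h_j^{-k}=N^{1-q^j}$ cells, and they cover $T$.

For $j\ge2$, one has $M_j(c)\subseteq M_{j-1}(c)$, because $g^j$ is convex and $h_j\le h_{j-1}$. By Lemma 3.3 at the previous update, $Q^*$ is therefore contained in the cell of some pair of $\mathcal F^{j-1}$. This is trivial for $j=1$. One such pair is chosen as the *parent* of $Q$.

Let $\ell$ be an affine minorant of $g^j$ with $\ell(c)=g^j(c)$. The second differences of $g^j$ are bounded by those of $\Gamma$, so

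$$\ell\le g^j\le\ell+h_j^2\quad\text{on }Q^*.\tag{7}$$

The cell receives the merit function

$$\Phi(x)=\min_{t\in Q^*}\big(\varphi(t,x)-\ell(t)\big).$$

This function is convex and continuous on $\Omega$, and $\Phi(x)$ is known as soon as $f(x)$ is known.

### 4.3 Updating the frames

Let $F$ be the frame of the parent of $Q$. Let $P$ be the $v$-net of $F$ that has just been evaluated, where $v=v_{j-1}$. Set $e_j=\max\{h_j^2,\varepsilon\}$ and

$$K(z)=\{x\in F\cap\Omega:\ \Phi(x)\le z\},\qquad W(z)=\operatorname{conv}(K(z)\cap P).$$

The sets $W(z)$ are known to the method. Let $z^*$ be the smallest $z\ge2e_j$ such that $\operatorname{vol}W(z)\ge(4n)^nv\operatorname{vol}F$. With $W=W(z^*)$ and any $b\in W$, the frame of $Q$ is

$$F'=b+2n(W-W).$$

The family $\mathcal F^j$ consists of all the pairs $(Q,F')$.

## 5 Convergence analysis of the batch multisearch algorithm

The analysis follows the ratio between the volume of a frame and the volume of a target set inside it. A bound on this ratio decreases with each batch, until the last net meets the target. Sections 5.1 and 5.2 keep the assumptions of Section 4.

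### 5.1 Preliminaries

**Lemma 5.1.** *For all $t$, all $z>0$ and all $\theta\in(0,1]$, one has $\operatorname{vol}S(t,\theta z)\gtrsim\theta^D\operatorname{vol}S(t,z)$. In particular, $\operatorname{vol}S(t,\varepsilon)\gtrsim\varepsilon^D$.*

*Proof.* Let $x_t$ minimize $\varphi(t,\cdot)$. In class $\mathcal C$, the homothety of center $x_t$ and ratio $\theta$ maps $S(t,z)$ into $S(t,\theta z)$.

In class $\mathcal S$, the minimizer $x_t$ is unique, hence Pareto optimal, hence in $[1/4,3/4]^n$. So $0$ is a convex combination of the $m$ gradients at $x_t$, and these lie in a subspace $U$ of dimension $k$. Write $x\in S(t,z)$ as $x_t+a+b$ with $a\in U$ and $b\perp U$. Put

$$x'=x_t+c(\theta a+\sqrt\theta\,b),\qquad c=\min\{1/\kappa,\ 1/(4\sqrt n)\}.$$

Then $|x'-x_t|\le1/4$, so $x'\in\Omega$. The bounds on the Hessians give

$$f_i(x')-f_i(x_t)\le c\theta\left(\nabla f_i(x_t)^\top(a+b)+\tfrac\mu2|a+b|^2\right)\le c\theta\big(f_i(x)-f_i(x_t)\big).$$

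Thus $x'\in S(t,\theta z)$. The map $x\mapsto x'$ has determinant $c^n\theta^{(n+k)/2}$.

The last statement follows from $S(t,1)=\Omega$. □

**Lemma 5.2.** *For $0\le j\le r-2$, one has $\varepsilon\le h_j^2$.*

*Proof.* Here $q^j\ge1/2$, so the exponent $2(1-q^j)/k$ of $h_j^{-2}$ is at most $1/k$. By (5),

$$kp_{j+1}-2D(1-q^j)=k(2q^j-1)\ge0.$$

The same exponent is therefore at most $p_{j+1}/D$, which is strictly less than $p_r/D$. The claim follows for large $N$. □

**Lemma 5.3.** *In Section 4.3, suppose that $K(2e_j)\neq\emptyset$ and $\operatorname{vol}(F\cap\Omega)\ge(8n^2)^nv\operatorname{vol}F$. Then $F'$ is well defined and*

$$K(2e_j)\subseteq F',\qquad\operatorname{vol}(F'\cap\Omega)\ge(8n)^{-n}\operatorname{vol}F',$$

$$\operatorname{vol}F'\lesssim\max\{\operatorname{vol}K(2e_j),\ v\operatorname{vol}F\}.$$

*Proof.* By Lemma 3.2,

$$\operatorname{vol}K(z)\ge(8n^2)^nv\operatorname{vol}F\quad\Longrightarrow\quad\operatorname{vol}W(z)\ge(4n)^nv\operatorname{vol}F.\tag{8}$$

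For large $z$, $K(z)=F\cap\Omega$. Since $W(z)$ is a right-continuous step function of $z$, the level $z^*$ exists.

As $K(z^*)\supseteq W$, Lemma 3.2 applies to $K(z^*)$ and gives $K(z^*)\subseteq F'$. Also, $W\subseteq F'\cap\Omega$ and $\operatorname{vol}F'\le(8n)^n\operatorname{vol}W$. This proves the first two claims, and the third one if $z^*=2e_j$.

Otherwise, let $z'=(2e_j+z^*)/2$. By (8) and the minimality of $z^*$, $\operatorname{vol}K(z')\lesssim v\operatorname{vol}F$. For any $x\in K(2e_j)$, convexity gives $(x+K(z^*))/2\subseteq K(z')$. Hence $\operatorname{vol}W\le2^n\operatorname{vol}K(z')\lesssim v\operatorname{vol}F$. □

### 5.2 Frames and target sets

The main step is a dichotomy. If the model is inaccurate on a cell, then the net has missed a convex set, and the next frame is small. If the model is accurate, then the true front is almost flat on the cell, and its target sets have comparable volumes.

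**Proposition 5.1.** *Algorithm 1 is well defined. For $0\le j\le r-1$, every pair $(Q,F')\in\mathcal F^j$ and every $t\in Q$ satisfy:*

*(a) $S(t,\varepsilon)\subseteq F'$ and $\operatorname{vol}(F'\cap\Omega)\gtrsim\operatorname{vol}F'$;*

*(b) either*

$$\operatorname{vol}F'\lesssim(\ln N)^jN^{-p_j}\varepsilon^{-D}\operatorname{vol}S(t,\varepsilon),\tag{9}$$

*or $j=r-1\ge1$ and $g^j(t)\le g(t)+3\varepsilon$.*

*The implicit constants do not depend on $C_1$.*

*Proof.* For $j=0$, use Lemma 5.1 and $\operatorname{vol}\Omega\ge\nu$. For large $N$, $v_0\le\nu$. The first batch then contains a feasible point, so the models exist.

Let $1\le j\le r-1$ and assume the statement for $j-1$. Use the notation of Sections 4.2 and 4.3, with $h=h_j$, $e=e_j$ and $A=K(2e)$. Since $j-1<r-1$, the parent frame $F$ satisfies (a) and (9), with index $j-1$, at all points of $Q^*$.

By (6) and (7), $g\le\ell+e$ on $Q^*$. If $t\in Q^*$ and $x\in S(t,\varepsilon)$, then $x\in F$ and

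$$\Phi(x)\le g(t)+\varepsilon-\ell(t)\le2e.$$

So $S(t,\varepsilon)\subseteq A$. Since $v=v_{j-1}\to0$, Lemma 5.3 applies for large $N$, and (a) follows.

Now fix $t\in Q$. By the induction hypothesis and $p_j=p_{j-1}+q^{j-1}$, the quantity $v\operatorname{vol}F$ is bounded by a constant times the right-hand side of (9). By Lemma 5.3, it remains to bound $\operatorname{vol}A$.

*Case 1: $g(s)<\ell(s)-2e$ for some $s\in Q^*$.* A minimizer $x_s$ of $\varphi(s,\cdot)$ lies in $F$ and satisfies $\Phi(x_s)<-2e$. Hence $\Phi<0$ on the compact convex set $(x_s+A)/2\subseteq F\cap\Omega$. By (6) and (7), $\Phi\ge0$ at all feasible evaluated points. This set therefore misses the net, so $\operatorname{vol}A\le2^nv\operatorname{vol}F$, and (9) holds.

*Case 2: $g\ge\ell-2e$ on $Q^*$.* If $\varepsilon>h^2$, then $j=r-1$ by Lemma 5.2, and $g^j(t)\le\ell(t)+e\le g(t)+3\varepsilon$. This is the second alternative of (b).

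Assume now that $\varepsilon\le h^2=e$. Each $x\in A$ satisfies $\varphi(s,x)\le\ell(s)+2e\le g(s)+4e$ for some $s\in Q^*$. Let $Y$ be a maximal $e$-separated subset of $Q^*$. As $Q^*$ lies in a ball of radius $h$, $Y$ has $\lesssim h^{-k}$ points. Since $\varphi(\cdot,x)$ and $g$ are $1$-Lipschitz,

$$A\subseteq\bigcup_{s\in Y}S(s,6e).$$

Fix $s\in Y$ and put $s'=(4t-s)/3$, so that $t=s/4+3s'/4$. The point $s'$ lies in $Q^*$, because $Q$ is convex and centrally symmetric and $Q^*$ is its double. Let $x_{s'}$ minimize $\varphi(s',\cdot)$. For $x\in S(s,6e)$, joint convexity gives

$$\varphi\left(t,\tfrac14x+\tfrac34x_{s'}\right)\le\tfrac14\big(g(s)+6e\big)+\tfrac34g(s')\le\ell(t)+\tfrac52e\le g(t)+5e.$$

Thus $\operatorname{vol}S(s,6e)\le4^n\operatorname{vol}S(t,5e)$. Summing over $Y$ and using Lemma 5.1 yields

$$\operatorname{vol}A\lesssim h^{-k}\left(\frac{h^2}{\varepsilon}\right)^D\operatorname{vol}S(t,\varepsilon)=N^{-p_j}\varepsilon^{-D}\operatorname{vol}S(t,\varepsilon).$$

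This proves (9). □

### 5.3 Convergence results

**Theorem 5.1.** *Fix $n\ge1$, $m\ge2$, $r\ge1$ and one of the classes $\mathcal C$ and $\mathcal S$. For all large $N$, there is a deterministic $(r,N)$-method, using only function values and reports of infeasibility, such that on every problem of the class*

$$I(L)\lesssim\max\left\{(\ln N)^{r/D}N^{-p_r/D},\ N^{-1/k}\right\}.$$

*Proof.* It is enough to use $\lesssim N$ evaluations, since dividing $N$ by a constant only changes the constant in the bound.

Observe first that $I(L)\le z$ whenever $V^r$ meets $S(t,z)$ for all $t\in[-1,1]^{m-1}$. Indeed, given $x\in\Omega$, take $t_i=f_i(x)-f_m(x)$. Then $g(t)\le f_m(x)$, so every $x'\in S(t,z)$ satisfies $f(x')\le f(x)+z\mathbf 1$.

Suppose that the assumptions of Section 4 hold, and run Algorithm 1. The poll step of batch $j+1$ uses $\lesssim N^{1-q^j}$ nets of $\lesssim N^{q^j}$ points each. With the search step, the total is $\lesssim N$.

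Let $t\in T$, and let $(Q,F')\in\mathcal F^{r-1}$ with $t\in Q$. If (9) holds, then

$$v_{r-1}\operatorname{vol}F'\lesssim(\ln N)^rN^{-p_r}\varepsilon^{-D}\operatorname{vol}S(t,\varepsilon)\le C_1^{-D}\operatorname{vol}S(t,\varepsilon).$$

For a large enough constant $C_1$, the last net of $F'$ meets $S(t,\varepsilon)$.

Otherwise, $r\ge2$ and $g^{r-1}(t)\le g(t)+3\varepsilon$. The search step evaluates $x^{r-1}(t')$ for some $t'$ with $\|t-t'\|_\infty\le\varepsilon$. By (6),

$$\varphi(t,x^{r-1}(t'))\le g^{r-1}(t)+2\varepsilon\le g(t)+5\varepsilon.$$

In both cases $V^r$ meets $S(t,5\varepsilon)$, so $I(L)\le5\varepsilon$.

If $m\le n$ and $q^{r-2}<1/2$, use only $r'$ batches, where $r'$ is the least integer with $q^{r'-1}<1/2$. The assumptions of Section 4 hold for $r'$, and $p_{r'}/D>1/k$ by (5). Hence $I(L)\lesssim N^{-1/k}$.

If $m>n$, then $k=D=n$ and $p_r=1$. The homothety of Lemma 5.1 gives $\operatorname{vol}S(t,z)\ge\nu z^n$ for $z\le1$. A single $(N^{-1}\ln N)$-net of the unit cube gives the result. □

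In the class $\mathcal E$, it is enough to refine a mesh around the points that are almost non dominated.

**Theorem 5.2.** *Fix $n\ge1$, $m\ge2$ and $r\ge1$. For all large $N$, there is a deterministic $(r,N)$-method, using only function values, such that $I(L)\lesssim N^{-p_r/n}$ on every problem of $\mathcal E$.*

*Proof.* Let $\delta_j$ be the largest power of two not exceeding $N^{-p_j/n}$. Initially, the unit cube is retained. Batch $j$ splits the retained cubes into cubes of side $\delta_j$ and evaluates their centers. A cube with center $c$ is then discarded if some evaluated $x$ satisfies $f(x)<f(c)-G\delta_j\mathbf 1$.

A cube that meets $\mathcal X_P$ is never discarded. By compactness, every feasible point is Pareto optimal or dominated by a Pareto optimal point. The additive error after batch $j$ is therefore at most $G\delta_j/2$.

Together with the error bound, this shows that a cube is discarded whenever $\operatorname{dist}_\infty(c,\mathcal X_P)>2G^2\delta_j$. So $\lesssim\delta_j^{-k}$ cubes are retained, and the size of batch $j+1$ is

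$$\lesssim\delta_j^{n-k}\delta_{j+1}^{-n}\asymp N^{p_{j+1}-qp_j}=N.$$

Dividing $N$ by a constant concludes the proof. □

## 6 Lower bounds

This section shows that the exponents of Section 5 cannot be improved. The first part builds problems from a scalar function. The second part hides their Pareto set at $r$ scales. The third part shows that, on a fixed fraction of the front, a batch uncovers only one scale.

### 6.1 Test problems

Let $d=n-k$ and write $x=(s,u)\in\mathbb R^k\times\mathbb R^d$. Given a function $H$, put $\gamma(s)=\min_uH(s,u)$ and

$$f_i=H+as_i\quad(1\le i\le k),\qquad f_{k+1}=H-a(s_1+\dots+s_k).$$

Any further objectives are copies of $f_1$. For all the functions $H$ used below, $\gamma$ is convex, with uniformly bounded subgradients on $[0,1]^k$. The constant $a\ge k$ can thus be chosen so that

$$\gamma(s^0)-\gamma(s)\le(a/k-1)\|s-s^0\|_\infty\qquad(s^0\in[0,1]^k,\ s\in\mathbb R^k).\tag{10}$$

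The feasible set is a cube $[-R,R]^n$ that contains a minimizing point $(s^0,u)$ for every $s^0\in[0,1]^k$. This cube is rescaled to $[0,1]^n$. All objectives are brought into $[0,1]$ by one increasing affine map of slope at most one. The numbers $a$, $R$ and this map will not depend on $N$ or on any random choice, and the computations use the unscaled problem.

**Lemma 6.1.** *Let $0<\zeta\le1$. Let $\Sigma$ be the set of $s^0\in[0,1]^k$ such that no evaluated point $(s,u)$ satisfies both $\|s-s^0\|_\infty\le\zeta$ and $H(s,u)\le\gamma(s)+\zeta$. Then $\operatorname{gap}(L)\gtrsim\zeta\operatorname{vol}\Sigma$.*

*Proof.* Consider the first $k+1$ objectives. For $s^0\in\Sigma$ and $0<z<\zeta$, let $y(s^0,z)=f(s^0,u^0)+z\mathbf 1$, where $u^0$ minimizes $H(s^0,\cdot)$. Suppose that an evaluated point satisfies $f(s,u)\le y(s^0,z)$. Every $\tau\in\mathbb R^k$ satisfies

$$\max\{\tau_1,\dots,\tau_k,\ -\tau_1-\dots-\tau_k\}\ge\|\tau\|_\infty/k.$$

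Hence $H(s,u)+(a/k)\|s-s^0\|_\infty\le\gamma(s^0)+z$. With (10), this gives

$$H(s,u)-\gamma(s)+\|s-s^0\|_\infty\le z,$$

which contradicts $s^0\in\Sigma$.

The vectors $y(s^0,z)$ thus count in $HV(\Omega)$ but not in $HV(L)$. The map $(s^0,z)\mapsto y(s^0,z)$ is the volume-preserving shear $(s^0,z)\mapsto(s^0,z+\gamma(s^0))$, followed by a fixed invertible linear map. Its image has volume $\gtrsim\zeta\operatorname{vol}\Sigma$. If $m>k+1$, let the remaining scaled coordinates range over $[1,2]$. □

**Corollary 6.1.1.** *Each of the three classes, with $G$ large enough in terms of $n$ and $m$, contains a problem on which every list of at most $N$ points has a gap $\gtrsim N^{-1/k}$.*

*Proof.* Take $H=|s|^2+|u|^2$ and $R$ large for $\mathcal C$ and $\mathcal S$. Take $H=|u|$ for $\mathcal E$. With $\zeta=\frac12(2N)^{-1/k}$, one has $\operatorname{vol}\Sigma\ge1-N(2\zeta)^k=1/2$. □

### 6.2 Hiding the Pareto set

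Assume that $d\ge1$. Let $N'=N/\eta$, where $\eta\in(0,1)$ is fixed at the end of the proof of Theorem 6.1. Until then, implicit constants do not depend on $\eta$.

In this section, for $0\le j<r$, $h_j$ is the largest power of two not exceeding $(N')^{-(1-q^j)/k}$. Likewise, $h_r$ is the largest power of two not exceeding $(N')^{-p_r/D}$. For large $N$, $h_j\le h_{j-1}/4$ for $1\le j\le r$. Radii $\rho_j$ are given in Table 2.

| Class | $\rho_j$ for $j<r$ | $\rho_r$ |
|---|---|---|
| $\mathcal C$ | $h_j^2$ | $h_r$ |
| $\mathcal S$ | $h_j$ | $\sqrt{h_r}$ |
| $\mathcal E$ | $h_j$ | $h_r$ |

Table 2: Radii used in the lower bounds.

In each class, $h_j^k\rho_j^d\asymp(N')^{-p_j}$ for $j\le r$, and $\rho_j^d\asymp(N')^{-qp_j}$ for $j<r$. Consequently,

$$N\,h_j^k\,(\rho_j/\rho_{j-1})^d\asymp\eta\qquad(1\le j\le r).\tag{11}$$

The *core* of a cube is the concentric cube of half the side. The only cube of level $0$ is $[0,1]^k$. For $1\le j\le r$, the cubes of level $j$ are obtained by dividing the cores of the cubes of level $j-1$ into closed cubes of side $h_j$. There are $2^{-kj}h_j^{-k}$ of them. The parent of a cube $Q$ is denoted by $Q^-$.

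Each cube $Q$ of level $j<r$ carries a vector $\xi_Q$ in the unit ball of $\mathbb R^d$. For a small constant $\omega\in(0,1/4)$, set

$$w_Q=w_{Q^-}+\omega\rho_j\xi_Q,$$

with $w_{Q^-}=0$ at level $0$. For a cube $Q$ of level $j\in\{1,\dots,r\}$, define the closed set

$$Z_Q=Q\times B(w_{Q^-},2^r\rho_j).$$

**Lemma 6.2.** *Fix one of the three classes, with $G$ large enough in terms of $n$ and $m$. If $\omega$ is small enough, every choice of the vectors $\xi_Q$ gives a function $H$ whose test problem belongs to the class, with the following properties.*

*(i) If $Q$ has level $j\in\{1,\dots,r-1\}$, then changing the vectors of $Q$ and of its descendants does not change $H$ outside $Z_Q$.*

*(ii) If $Q$ has level $r$, $s\in Q$ and $H(s,u)\le\gamma(s)+h_r/4$, then $(s,u)\in Z_Q$.*

*Proof.* Let $\beta_Q:\mathbb R^k\to[0,1]$ be a smooth function equal to one on the core of $Q$ and supported in the interior of $Q$. All these functions are taken as rescaled copies of a single one.

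*Classes $\mathcal C$ and $\mathcal E$.* For $0\le j<r$, define

$$w_j(s)=\omega\sum_{i\le j}\rho_i\sum_{Q\text{ of level }i}\beta_Q(s)\,\xi_Q,\qquad H_j(s,u)=(1+2^{-j})\,|u-w_j(s)|-b_j,$$

where $b_j=\rho_{j+1}$ for $j<r-1$ and $b_{r-1}=0$. Take

$$H=|s|^2+\max_jH_j\ \text{ for }\mathcal C,\qquad H=\max_jH_j\ \text{ for }\mathcal E.$$

For $j<i<r$, one has $|w_i-w_j|\le\rho_{j+1}/2$. So every $H_j$ is nonpositive at $u=w_{r-1}(s)$. Since $H_{r-1}\ge0$, it follows that $\gamma(s)=|s|^2$ for $\mathcal C$, that $\gamma=0$ for $\mathcal E$, and that

$$H(s,u)-\gamma(s)\ge|u-w_{r-1}(s)|.\tag{12}$$

On a cube $Q$ of level $j\ge1$, the function $w_{j-1}$ is constant and equal to $w_{Q^-}$. Hence (12) gives (ii).

For $1\le j\le i<r$ and $|u-w_{j-1}(s)|\ge2^{j+1}\rho_j$,

$$H_i(s,u)\le(1+2^{-j})|u-w_{j-1}(s)|+\rho_j\le H_{j-1}(s,u).$$

The vectors in (i) only affect the functions $H_i$ with $i\ge j$, and only for $s\in Q$. This proves (i).

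For $\mathcal C$, one has $\rho_i=h_i^2$. For small $\omega$, the Hessian of $y^\top w_j$ thus has norm at most one whenever $|y|\le1$. Then

$$|s|^2+H_j(s,u)=\sup_{|y|\le1}\left[|s|^2+(1+2^{-j})\,y^\top(u-w_j(s))-b_j\right]$$

is a supremum of convex functions. So $H$ is convex. It is also uniformly bounded on a fixed cube.

For $\mathcal E$, one has $\rho_i=h_i$, so each $w_j$ is $1$-Lipschitz for small $\omega$. Since $f_1+\dots+f_{k+1}=(k+1)H$, the points of the graph of $w_{r-1}$ are Pareto optimal. By (12), every other point can be improved in all objectives by at least its distance to this graph. The three conditions of $\mathcal E$ therefore hold, with constants depending only on $n$ and $m$.

*Class $\mathcal S$.* Let $\chi$ be smooth, equal to one on $B(0,1/2)$ and supported in $B(0,1)$. Define

$$H(s,u)=|s|^2+|u|^2-2\omega\sum_{j<r}\ \sum_{Q\text{ of level }j}h_j\,\beta_Q(s)\,\chi\!\left(\frac{u-w_{Q^-}}{h_j}\right)\xi_Q^\top(u-w_{Q^-}).$$

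Terms of the same level have disjoint supports. The perturbation of $|s|^2+|u|^2$ and its first two derivatives are therefore $\lesssim\omega$. For small $\omega$, the eigenvalues of the Hessian of $H$ lie in an interval $[\mu,\kappa\mu]$ with $\mu\ge1$.

It follows that $\gamma$ is convex and differs from $|s|^2$ by a bounded amount, so its subgradients are bounded on $[0,1]^k$. The minimizers of $H(s,\cdot)$ are uniformly bounded. At a Pareto optimal point of the unconstrained problem, $|\nabla H|\le a\sqrt k$, so these points are uniformly bounded too. For large $R$, they form the Pareto set of the test problem and lie in $[-R/2,R/2]^n$.

The terms of a cube $Q$ of level $j$ and of its descendants are supported in $Q\times B(w_{Q^-},h_j)$. This gives (i).

Finally, let $Q$ have level $r$, with ancestors $Q_0,\dots,Q_{r-1}$, and let $s\in Q$. Only the terms of these ancestors are nonzero at $s$. Their cutoffs equal one near $u=w_{Q^-}$, since $|w_{Q^-}-w_{Q_j^-}|\le2\omega h_j<h_j/2$. Thus

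$$\nabla_uH(s,w_{Q^-})=2w_{Q^-}-2\omega\sum_{j<r}h_j\xi_{Q_j}=0.$$

By strong convexity, $H(s,u)-\gamma(s)\ge\frac12|u-w_{Q^-}|^2$, which gives (ii). □

### 6.3 Optimality results

**Theorem 6.1.** *Fix $n\ge1$, $m\ge2$, $r\ge1$ and one of the classes $\mathcal C$, $\mathcal S$ and $\mathcal E$, with $G$ large enough in terms of $n$ and $m$. For all large $N$ and every randomized $(r,N)$-method, the class contains a problem with $\Omega=[0,1]^n$ on which*

$$\mathbb E[\operatorname{gap}(L)]\gtrsim\max\left\{N^{-p_r/D},\ N^{-1/k}\right\}=N^{-\alpha_r}.$$

*This remains true if an evaluation at $x$ also reveals the germ of $f$ at $x$, and hence all its derivatives or subgradients there.*

*Proof.* Corollary 6.1.1 gives the second term, and the whole result if $d=0$. Let $d\ge1$, and draw the vectors $\xi_Q$ independently and uniformly in the unit ball. By Fubini's theorem, it suffices to bound from below the average gap of a deterministic method.

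Fix a cube $Q_r$ of level $r$, with ancestors $Q_0,\dots,Q_{r-1}$. Write $\xi_j=\xi_{Q_j}$ and $Z_j=Z_{Q_j}$, and condition on the vectors of all other cubes. The set $Z_j$ is determined by $\xi_0,\dots,\xi_{j-1}$. Let $E_j$ be the event that $V^i\cap Z_i=\emptyset$ for all $1\le i\le j$. The event $E_0$ is certain.

*Claim: for $0\le j<r$, the event $E_j$ is determined by $\xi_0,\dots,\xi_{j-1}$, and on this event so is $V^{j+1}$.*

For $j=0$, the first batch is fixed. Assume the claim for $j-1$. Then $E_j=E_{j-1}\cap\{V^j\cap Z_j=\emptyset\}$ is determined by $\xi_0,\dots,\xi_{j-1}$. On $E_j$, all points of $V^j$ lie in the open complement of $Z_j$. By Lemma 6.2(i), the answers at these points do not depend on $\xi_j,\dots,\xi_{r-1}$. Neither does the next batch, which proves the claim.

Let $1\le j\le r$ and condition on $\xi_0,\dots,\xi_{j-2}$. On $E_{j-1}$, the set $V^j$ is fixed, whereas $w_{Q_{j-1}}$ is uniform in a ball of radius $\omega\rho_{j-1}$. A given point $(s,u)$ with $s\in Q_j$ thus lies in $Z_j$ with probability $\lesssim(\rho_j/\rho_{j-1})^d$. Let $N(Q)$ be the number of points $(s,u)\in V^r$ with $s\in Q$. Removing all conditioning,

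$$\mathbb P(E_{j-1}\setminus E_j)\lesssim(\rho_j/\rho_{j-1})^d\ \mathbb E[N(Q_j)].$$

Now average over $Q_r$. Its ancestor $Q_j$ is then uniform among the $2^{-kj}h_j^{-k}$ cubes of level $j$. A point belongs to at most $2^k$ of these cubes. By (11), the average of the right-hand side is

$$\lesssim Nh_j^k(\rho_j/\rho_{j-1})^d\asymp\eta.$$

Sum over $j$ and fix $\eta$ small enough. The average probability of $E_r$ is then at least $1/2$. In expectation, at least half of the cubes $Q$ of level $r$ therefore satisfy $V^r\cap Z_Q=\emptyset$.

By Lemma 6.2(ii), the core of such a cube is contained in the set $\Sigma$ of Lemma 6.1 with $\zeta=h_r/4$. The cores of level $r$ have total volume $2^{-k(r+1)}$. Hence the expected gap is $\gtrsim h_r\gtrsim N^{-p_r/D}$. □

The theorem applies in particular to every parallel implementation of DMulti-MADS, with any search step. The upper and lower bounds can now be combined.

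**Theorem 6.2.** *Under the assumptions of Theorem 6.1, the smallest worst-case expected error of an $(r,N)$-method is $N^{-\alpha_r+o(1)}$ as $N\to\infty$, both for the additive error and for the hypervolume gap. If moreover $m\le n$, the following holds.*

*(a) In the classes $\mathcal C$ and $\mathcal S$, the exponent $\alpha_r$ equals the sequential exponent $1/(m-1)$ if and only if*

$$r\ge r^*=1+\left\lceil\frac{\ln2}{\ln(1/q)}\right\rceil.$$

*When $q^{r-1}<1/2$, the optimal error is $\asymp N^{-1/(m-1)}$, with no logarithmic factor.*

*(b) In the class $\mathcal E$, the optimal error is $\asymp N^{-(1-q^r)/(m-1)}$. No fixed number of batches attains the exponent $1/(m-1)$.*

*Proof.* The first statement follows from (2) and Theorems 5.1, 5.2 and 6.1. By (5), $p_r/D-1/k$ has the sign of $1-2q^{r-1}$, which gives (a). In the class $\mathcal E$, $1-q=k/n$, so $p_r/n=(1-q^r)/k<1/k$, which gives (b). □

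Table 3 lists $r^*$ for dimensions in the range of the benchmark used in [7].

| | $n=5$ | $n=10$ | $n=30$ |
|---|---|---|---|
| $m=2$ | 7 / 5 | 14 / 8 | 42 / 22 |
| $m=3$ | 4 / 3 | 7 / 5 | 21 / 12 |
| $m=4$ | 3 / 2 | 5 / 3 | 14 / 8 |

Table 3: Number of batches necessary and sufficient for the sequential exponent, in class $\mathcal C$ / class $\mathcal S$.

## 7 Conclusion

This work determines, in fixed dimension and for three classes of problems, the optimal exponent at which a Pareto front can be approximated with a fixed number of batches of blackbox evaluations. For convex problems, even nonsmooth ones with an unknown convex feasible set, a number of batches independent of the accuracy gives the sequential exponent. For a fixed number of objectives, this number grows linearly with the number of variables, even for well-conditioned smooth problems with derivatives available.

The results are asymptotic in $N$. The constants obtained grow at least exponentially with $n$, the budget must be known in advance, and the cost of computing nets, cells and frames is ignored. No claim is made about the practical performance of Algorithm 1.

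Two questions remain open. A logarithmic factor separates the bounds for $\mathcal C$ and $\mathcal S$ when $p_r/D\le1/k$; it comes only from the size of the nets in Lemma 3.1. The corresponding trade-off for noisy evaluations is also not addressed here.
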